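# Minimax testing of a convex support: the rate at every null hypothesis

Claude

*Autonomous unpublished manuscript*

We test whether the unknown convex support of $n$ independent uniform observations in $\mathbb R^N$, $N\ge2$, is a given convex body $G_0$. We find the minimax rate of testing for every individual $G_0$, with no condition on its boundary. For separation in the Hausdorff distance, the rate is the expected Hausdorff distance from $G_0$ to the convex hull of a sample drawn from $G_0$. For separation in relative volume, or in the relative volume of the symmetric difference, the rate is $\sqrt{v_n}/n$, where $v_n$ is the expected number of vertices of that hull. The second result holds for convex truncations of any known log-concave density. It also gives the optimal order of length, at every support, of confidence intervals for the volume. The constants depend only on $N$ and the error level. The lower bounds rest on a Hardy-type inequality that controls the overlap of caps.

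*Keywords:* convex support; floating body; local minimax rate of testing; log-concave density; random polytope

## 1. Introduction

Let $N\ge2$, let $p$ be a known log-concave function on $\mathbb R^N$, and put $\lambda(A)=\int_Ap(x)\,dx$. Let $\mathscr G$ be the class of closed convex sets $G$ with $0<\lambda(G)<\infty$. The observations $X_1,\dots,X_n$ are independent with law $P_G=\lambda(\cdot\cap G)/\lambda(G)$, where $G\in\mathscr G$ is unknown. In the *uniform case* $p$ is constant, and $\mathscr G$ is the class of all convex bodies.

We fix $G_0\in\mathscr G$, scale $p$ so that $\lambda(G_0)=1$, and test
$$H_0:\ G=G_0 .$$
Following Gayraud (2001), we consider three kinds of alternatives. The first is used in the uniform case only, with $d_\infty$ the Hausdorff distance:
$$\Lambda_1(\psi)=\{G\in\mathscr G: d_\infty(G,G_0)\ge\psi\}.$$
For the second, let $S(G)=\int_G\varphi\,d\lambda$, where $\varphi$ is known and $0<\varphi_0\le\varphi\le1$:
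$$\Lambda_2(\psi)=\{G\in\mathscr G:|S(G)-S(G_0)|\ge\psi\}.$$
For the third, let $d_1(G,G')=\lambda(G\triangle G')$:
$$\Lambda_3(\psi)=\{G\in\mathscr G:d_1(G,G_0)\ge\psi\}.$$

We write $P=P_{G_0}$. The law of the sample is $\mathbb P_G$, or $\mathbb P_0$ under $H_0$. A test $\Delta$ takes the value 1 when it rejects $H_0$. Its total error and the minimax total error are
$$R(\Delta,\Lambda)=\mathbb P_0\{\Delta=1\}+\sup_{G\in\Lambda}\mathbb P_G\{\Delta=0\},\qquad R_n^*(\Lambda)=\inf_\Delta R(\Delta,\Lambda).$$
A sequence $\psi_n$ is a minimax rate of testing (MRT) at $G_0$ if, for each $\beta\in(0,1)$, there are $b,b'>0$ such that for large $n$
$$R_n^*(\Lambda(b\psi_n))\ge\beta,\qquad R_n^*(\Lambda(b'\psi_n))\le\beta .$$

This framework is due to Ingster (1993). Gayraud (2001) applied it to supports with a Hölder boundary and found two behaviours. In the Hausdorff distance, testing is as hard as estimating the set. In the distance $d_1$, it is only as hard as estimating the volume. Reiß and Wahl (2019) obtained $L_p$ rates in a related Poisson model. In these works the rate does not depend on the null hypothesis.

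For convex supports the shape of $G_0$ should matter. The worst-case rate for estimating the volume is $n^{-(N+3)/(2N+2)}$; see Gayraud (1997) and Arias-Castro *et al.* (2019). Polytopes can be estimated much faster than smooth bodies (Brunel 2016). In a Poisson model, Baldin and Reiß (2016) found an unbiased estimator of the volume whose variance, at every body, is the expected volume missed by the convex hull divided by the intensity. The order of the missed volume is known for every body (Bárány and Larman 1988), as is a lower bound on the variance of the hull's volume (Bárány and Reitzner 2010).

These results for arbitrary bodies concern particular statistics. To our knowledge, no matching bound valid for all tests was known at an arbitrary body, or even at a polytope. Rates for each individual null hypothesis are known in other goodness-of-fit problems (Valiant and Valiant 2017; Balakrishnan and Wasserman 2019; Chhor and Carpentier 2021). De *et al.* (2023) studied tests for convex truncation of a Gaussian law, with emphasis on the dependence on $N$.

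We determine the MRT at every $G_0$. Let $\hat G_n$ be the convex hull of the sample and $V_n$ its number of vertices. Put
$$\rho_n=\mathbb E_0\,d_\infty(\hat G_n,G_0),\qquad v_n(G)=\mathbb E_GV_n,\qquad v_n=v_n(G_0).$$
We prove that the MRT is $\rho_n$ for $\Lambda_1$ in the uniform case, and $\sqrt{v_n}/n$ for $\Lambda_2$ and $\Lambda_3$ for every log-concave $p$. The tests are close to known procedures, and the main contribution is the lower bounds.

Section 2 defines the tests and Section 3 states the results. Section 4 contains examples and comments. The proofs are in Section 5.

## 2. Definition of the test statistics

Fix $\beta\in(0,1)$ and put $\zeta=4\log(6/\beta)+1$.

### 2.1. Test in the Hausdorff distance

In the uniform case, let $\overline\Delta_{1,n}=1$ if some observation lies outside $G_0$ or if $d_\infty(\hat G_n,G_0)\ge2\rho_n/\beta$. Otherwise let $\overline\Delta_{1,n}=0$.

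### 2.2. Test for functionals and in the $d_1$-distance

Under $H_0$, the proportion $V_n/n$ estimates the mass missed by the hull. Put
$$T_n=1-\lambda(\hat G_n)-V_n/n,\qquad \bar v=3v_n/\beta .$$
Let $\overline\Delta_{2,n}=1$ if some observation lies outside $G_0$, or $V_n>\bar v$, or $T_n>\zeta\sqrt{\bar v}/n$. Otherwise let $\overline\Delta_{2,n}=0$.

### 2.3. A confidence interval for the volume

Form $k=\lceil2/\beta\rceil$ disjoint blocks of $n'=\lfloor n/k\rfloor$ observations. Let $\hat G$ be the hull of the first block and $V$ its number of vertices. Let $V^*$ be the largest number of vertices among the hulls of the other blocks. Define
$$I_n=\Big\{y>0:\ \Big|\frac{\lambda(\hat G)}y-1+\frac V{n'}\Big|\le\frac{\zeta\sqrt{V^*}}{n'}\Big\}.$$
This interval does not involve $G_0$.

## 3. Main results

The positive constants $b_1,\dots,b_6$ and $n_0$ depend only on $N$ and $\beta$. In particular, $G_0$ and $p$ may vary with $n$.

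**Theorem 3.1.** *In the uniform case, for every convex body $G_0$ and every $n\ge1$,*
$$R_n^*(\Lambda_1(b_1\rho_n))\ge\beta,\tag{3.1}$$
$$R(\overline\Delta_{1,n},\Lambda_1(b_2\rho_n))\le\beta.\tag{3.2}$$

**Theorem 3.2.** *Let $p$ be log-concave, $G_0\in\mathscr G$, $n\ge n_0$ and $\psi_n=\sqrt{v_n}/n$. Then*
$$R_n^*(\Lambda_3(b_3\psi_n))\ge\beta,\qquad R_n^*(\Lambda_2(\varphi_0b_3\psi_n))\ge\beta,\tag{3.3}$$
*even if the alternatives are restricted to subsets of $G_0$. Moreover,*
$$R(\overline\Delta_{2,n},\Lambda_i(b_4\psi_n))\le\beta,\qquad i=2,3.\tag{3.4}$$

**Remark 3.1.** Let $w(t)$ be the $P$-measure of the union of all open half-spaces of $P$-measure at most $t$. This union is the *wet part*, and its complement is the floating body. By Lemma 5.4, $v_n$ is of order $nw(1/n)$. The MRT therefore has the geometric form $\sqrt{w(1/n)/n}$.

**Theorem 3.3.** *Let $p$ be log-concave, $\beta\le1/8$ and $n\ge n_0$. Put $\ell_n(G)=\lambda(G)\sqrt{v_n(G)}/n$.*

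(i) *For every $G\in\mathscr G$,*
$$\mathbb P_G\{\lambda(G)\in I_n\}\ge1-\beta,\qquad \mathbb P_G\{\operatorname{length}(I_n)\le b_5\ell_n(G)\}\ge1-\beta .$$

(ii) *Let $I$ be any interval estimator with $\mathbb P_G\{\lambda(G)\in I\}\ge1-\beta$ for all $G\in\mathscr G$. Then, for every $G\in\mathscr G$,*
$$\mathbb P_G\{\operatorname{length}(I)\ge b_6\ell_n(G)\}\ge1/2 .$$

**Remark 3.2.** A single interval thus has the optimal order of length at all convex supports simultaneously.

**Theorem 3.4.** *There is $b_7>0$, depending only on $N$, such that for every log-concave $p$, every $G_0\in\mathscr G$, every $n\ge2N+2$ and every set estimator $\tilde G$,*
$$\sup\big\{\mathbb E_G\,d_1(\tilde G,G):\ G\in\mathscr G,\ G\subset G_0,\ d_1(G,G_0)\le v_n/n\big\}\ge b_7v_n/n .$$

**Remark 3.3.** The $d_1$-risk of $\hat G_n$ at $G_0$ is at most $v_n/n$, by (5.6) below. In this sense $v_n/n$ is the local rate of estimation. At every $G_0$, the MRT in $d_1$ is the geometric mean of this rate and the parametric rate $1/n$.

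## 4. Additional remarks

### 4.1. Examples

For a fixed null hypothesis, the theorems give the following orders.

| Null law | $v_n$ | MRT in $d_1$ | MRT in $d_\infty$ |
|---|---|---|---|
| Uniform on a smooth, positively curved body | $n^{(N-1)/(N+1)}$ | $n^{-(N+3)/(2N+2)}$ | $(\log n/n)^{2/(N+1)}$ |
| Uniform on a polytope | $(\log n)^{N-1}$ | $(\log n)^{(N-1)/2}/n$ | $n^{-1/N}$ |
| Gaussian, $G_0=\mathbb R^N$ | $(\log n)^{(N-1)/2}$ | $(\log n)^{(N-1)/4}/n$ | not applicable |

The orders of $v_n$ in the first two rows are in Bárány and Larman (1988), and that of $\rho_n$ in the first row is in Bárány (1989). For a polytope the Hausdorff distance to the hull is attained at a vertex, which gives $\rho_n$. In the Gaussian case the wet part is the complement of a ball, which gives $v_n$.

### 4.2. Lower bounds

The usual construction removes a random selection of many disjoint small pieces from $G_0$. For a general convex body this is not possible. Every cap of a polytope contains a vertex, so only a bounded number of caps can be disjoint. We therefore use overlapping caps.

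Lemmas 5.1 and 5.2 show that the normalized indicators of caps, taken with the appropriate measure, are almost orthogonal in $L_2(P)$. The constant depends only on $N$. The proof combines Plancherel's theorem with the rotation of a contour used by Fejér and Riesz (1921). For Theorems 3.2 and 3.4 we then condition a Poisson process of caps and the sample to avoid each other, as in the model of Widom and Rowlinson (1970). This makes the likelihood ratio explicit.

### 4.3. Limits of the results

We obtain rates, not exact separation constants, and we do not optimize the dependence on $N$ or $\beta$. The function $p$ is assumed known. Theorem 3.1 is proved only in the uniform case.

## 5. Proofs

The letters $c,c_0,c_1,\dots$ denote positive constants depending only on $N$, and $c$ may change from line to line. We write $|A|$ for Lebesgue measure, $h_K$ for the support function of $K$, and $d\omega$ for surface measure on the unit sphere.

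If a mixture of laws $\mathbb P_G$ has density $L$ with respect to $\mathbb P_0$, its total variation distance from $\mathbb P_0$ is at most $\frac12(\mathbb E_0L^2-1)^{1/2}$. When the mixture is over $\Lambda$, this gives
$$R_n^*(\Lambda)\ge1-\tfrac12(\mathbb E_0L^2-1)^{1/2}.\tag{5.1}$$

### 5.1. Two inequalities for half-spaces

For a bounded convex set $K$, the cap of direction $\omega$ and height $\tau>0$ is
$$C_K(\omega,\tau)=\{x\in K:\langle x,\omega\rangle>h_K(\omega)-\tau\}.$$

**Lemma 5.1.** *For every non-negative $g\in L_2(K)$,*
$$\int\!\!\int_0^\infty\Big(\int_{C_K(\omega,\tau)}g\,dx\Big)^2\frac{d\tau\,d\omega}{\tau^{N+1}}\le c_0\int_Kg^2dx,\qquad c_0=e^2(2\pi)^N .$$

*Proof.* By approximation in $L_2$ and Fatou's lemma, we may assume that $g$ is smooth with compact support in the interior of $K$. Fix $\omega$ and consider the entire function
$$F(z)=\int g(x)\exp\{-z(h_K(\omega)-\langle x,\omega\rangle)\}\,dx .$$
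The integral of $g$ over $C_K(\omega,\tau)$ is at most $eF(1/\tau)$. The integral in $\tau$ is therefore at most $e^2\int_0^\infty F(u)^2u^{N-1}du$.

For $\operatorname{Re}z\ge0$ the exponential has modulus at most 1 on $K$. Repeated integration by parts in the direction $\omega$ shows that $F$ decreases faster than any power of $|z|$ in this half-plane. By Cauchy's theorem we may move the path of integration to the positive imaginary axis. With $\hat g(\xi)=\int g(x)e^{i\langle x,\xi\rangle}dx$, we obtain
$$\int_0^\infty F(u)^2u^{N-1}du\le\int_0^\infty|F(iy)|^2y^{N-1}dy=\int_0^\infty|\hat g(y\omega)|^2y^{N-1}dy .$$
Integration over $\omega$ turns the right-hand side into $\int|\hat g|^2=(2\pi)^N\int g^2$. ∎

Let $f=p1_{G_0}$ be the density of $P$; it is log-concave. The hyperplane through $N$ independent points of law $P$ bounds two open half-spaces. Let $\nu$ be the intensity measure of these half-spaces, which has total mass 2.

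Write a half-space as $C=\{\langle x,\omega\rangle>s\}$, with boundary $H$. The affine Blaschke–Petkantschin formula (Schneider and Weil 2008, Theorem 7.2.7) gives
$$d\nu=c\,J(\omega,s)\,ds\,d\omega,\qquad J=\int_{H^N}\operatorname{vol}_{N-1}(\operatorname{conv}\{x_1,\dots,x_N\})\prod_{i=1}^Nf(x_i)\,dx_i .$$

**Lemma 5.2.** *For every non-negative $g\in L_2(P)$,*
$$\int\Big(\int_Cg\,dP\Big)^2\frac{d\nu(C)}{P(C)^{N+1}}\le c\int g^2dP .$$

*Proof.* Fix $C$ and put $t=P(C)$, $a=\int_Hf$ and $m=\sup_Hf$. For $\nu$-almost every $C$ these numbers are positive and finite.

The function $f/a$ is a log-concave density on $H$. The product of its supremum and the expected volume of a random simplex is invariant under affine maps of $H$. In isotropic position the expected volume is bounded in terms of $N$, by second moments. So is the supremum of the density (Lovász and Vempala 2007, Theorem 5.14). Hence
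$$J\le c\,a^{N+1}/m.\tag{5.2}$$

For $j\in\mathbb Z$, the set $K_j=\{f>e^{-j}\}$ is convex and bounded. Put $\tau_j=(h_{K_j}(\omega)-s)_+$, with $\tau_j=0$ if $K_j$ is empty, and put $r_j=j+\log m$. Let $z\in K_j$ have height $u=\langle z,\omega\rangle-s>0$. For $x\in H$ we have $f(z)\ge e^{-r_j}f(x)$, so log-concavity gives
$$f((1-\theta)x+\theta z)\ge e^{-\theta r_j}f(x),\qquad0<\theta<1 .$$
The map $(x,\theta)\mapsto(1-\theta)x+\theta z$ is injective, takes values in $C$, and has Jacobian $u(1-\theta)^{N-1}$. Integrating and letting $u$ approach $\tau_j$, we get
$$t\ge a\tau_j\kappa(r_j),\qquad\kappa(r)=\int_0^1(1-\theta)^{N-1}e^{-\theta r}d\theta .$$

For $r\ge0$ we have $\kappa(r)\ge1/(N+r)$, and for $r\le0$ we have $\kappa(r)\ge2^{-N}e^{|r|/2}/N$. The numbers $r_j$ form a translate of $\mathbb Z$, and $N\ge2$. Therefore
$$\sum_je^{-j}\tau_j^{N+1}\le m\Big(\frac ta\Big)^{N+1}\sum_j\frac{e^{-r_j}}{\kappa(r_j)^{N+1}}\le c\,m\Big(\frac ta\Big)^{N+1}.\tag{5.3}$$

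Let $g_j=g1\{e^{-j}<f\le e^{1-j}\}$, which vanishes outside $K_j$. Then $\int_Cg\,dP\le e\sum_je^{-j}\int_Cg_j\,dx$. The Cauchy–Schwarz inequality, (5.2) and (5.3) give
$$\frac{J}{t^{N+1}}\Big(\int_Cg\,dP\Big)^2\le c\sum_{j:\,\tau_j>0}\frac{e^{-j}}{\tau_j^{N+1}}\Big(\int_Cg_j\,dx\Big)^2 .$$
Integrate in $s$ and $\omega$, and apply Lemma 5.1 to each $K_j$. The result is at most $c\sum_je^{-j}\int g_j^2dx\le c\int g^2dP$. ∎

### 5.2. Proof of Theorem 3.1

Write $K=G_0$. A cap is identified with its pair $(\omega,\tau)$. It is *proper* if $\tau$ is less than the width of $K$ in the direction $\omega$, and *empty* if it contains no observation. For $C=C_K(\omega,\tau)$ put $C^\gamma=C_K(\omega,\gamma\tau)$. For $\gamma\ge1$,
$$P(C^\gamma)\le\gamma^NP(C),\qquad\mathbb P_0\{C^\gamma\text{ is empty}\}\le e^{-n\gamma P(C)/N}.\tag{5.4}$$

The first bound follows by a homothety centred at a point of $K$ that maximizes $\langle\cdot,\omega\rangle$. The second is trivial unless $C^\gamma$ is proper. In that case the closure of $C^\gamma$ contains a double cone of total height $\gamma\tau$ over each of its sections orthogonal to $\omega$. These sections thus have area at most $N|C^\gamma|/(\gamma\tau)$, and so $|C|\le N|C^\gamma|/\gamma$.

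On proper caps define the measure $d\sigma=|K|\tau^{-N-1}d\tau\,d\omega$. Lemma 5.1 gives
$$\int\Big(\int_Dg\,dP\Big)^2d\sigma(D)\le c_0\int g^2dP,\qquad g\ge0.\tag{5.5}$$

**Lemma 5.3.** *For every proper cap $C$ there is a measurable family $\mathscr D(C)$ of proper caps with $\int_{\mathscr D(C)}P(D)\,d\sigma(D)\ge c_1$, each member $D$ of which satisfies $C^{1/4}\subset D$ and $D^\gamma\subset C^\gamma$ for all $\gamma\ge1$.*

*Proof.* Let $C=C_K(\omega,\tau)$. Translate so that $0\in K$ and $h_K(\omega)=0$. Put $y(x)=-\langle x,\omega\rangle/\tau$, so that $C^\gamma=K\cap\{y<\gamma\}$. Let
$$B=\{\eta\in\mathbb R^N:|\langle x,\eta\rangle|\le1/4\text{ for all }x\in C\}.$$
By the theorem of John (1948), $C$ lies in an ellipsoid $E$ with $|E|\le N^N|C|$. Since $0\in C$, it also lies in the centred ellipsoid $E-E$. Taking polars gives $|B|\ge c/|C|$.

For $\eta\in B$ put $l=2y+\langle\cdot,\eta\rangle$ and $D=K\cap\{l<1\}$. These sets form $\mathscr D(C)$. On the closure of $C$ we have $|l-2y|\le1/4$. If $x\in K$ and $y(x)\ge1$, then $x/y(x)$ lies in that closure, so $l(x)\ge7y(x)/4$. It follows that $D$ is a proper cap containing $C^{1/4}$, and that $l_*=\min_Kl\in[-1/4,0]$. Moreover,
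$$D^\gamma=K\cap\{l<l_*+\gamma(1-l_*)\}\subset K\cap\{l<5\gamma/4\}\subset C^\gamma .$$

Write $l=-\langle\cdot,\omega'\rangle/s$ with $|\omega'|=1$ and $s>0$. Then $d\eta=s^{-N-1}ds\,d\omega'$. The cap $D$ has direction $\omega'$ and height $h_K(\omega')+s=s(1-l_*)\le5s/4$. Hence
$$\sigma(\mathscr D(C))\ge(4/5)^{N+1}|K||B|\ge c/P(C).$$
Finally, $P(D)\ge P(C^{1/4})\ge4^{-N}P(C)$ by (5.4). ∎

#### 5.2.1. Proof of (3.1)

Suppose that $R_n^*(\Lambda_1(\psi))<\beta$. We show that $\rho_n$ is at most a constant multiple of $\psi$.

Let $\mathscr A$ be the family of proper caps $D$ with $K\setminus D\in\Lambda_1(\psi)$. For $u>0$ let
$$\mathscr A_u=\{D\in\mathscr A:P(D)\le\min(u/n,1/2)\}.$$
Take any subfamily of $\mathscr A_u$ of finite positive $\sigma$-measure $\Sigma$. Let $D,D'$ be drawn from it independently with law $\sigma/\Sigma$, and let $g(x)$ be the probability that $x\in D$. Then
$$EP(D\cap D')=\int g^2dP=E\int_Dg\,dP\le\Big(\frac{c_0}\Sigma\int g^2dP\Big)^{1/2}$$
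by (5.5), so $EP(D\cap D')\le c_0/\Sigma$.

The density $L$ of the mixture of the laws $\mathbb P_{K\setminus D}$ satisfies
$$\mathbb E_0L^2=E\Big(1+\frac{P(D\cap D')-P(D)P(D')}{(1-P(D))(1-P(D'))}\Big)^n\le Ee^{4nP(D\cap D')}\le1+\frac{4c_0ne^{4u}}\Sigma .$$
By (5.1), $\Sigma\le c_0ne^{4u}/(1-\beta)^2$. Since $\sigma$ is $\sigma$-finite, the same bound holds for $\sigma(\mathscr A_u)$. The caps with $P(D)>1/2$ have $\sigma$-measure at most $4c_0$, by (5.5) with $g=1$. Consequently
$$\int_{\mathscr A}e^{-5nP(D)}d\sigma(D)\le4c_0+\int_0^\infty5e^{-5u}\sigma(\mathscr A_u)\,du\le\frac{9c_0n}{(1-\beta)^2}.$$

Now let $\gamma\ge1$ and suppose that $d_\infty(\hat G_n,K)>4\gamma\psi$. Then there is a proper cap $C$ of height $4\psi$ such that $C^\gamma$ is empty. Every $D\in\mathscr D(C)$ contains a cap of height $\psi$, so it belongs to $\mathscr A$, and $D^\gamma$ is empty. On this event, therefore,
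$$\int_{\mathscr A}P(D)1\{D^\gamma\text{ is empty}\}\,d\sigma(D)\ge c_1 .$$
Markov's inequality and (5.4) give
$$\mathbb P_0\{d_\infty(\hat G_n,K)>4\gamma\psi\}\le c_1^{-1}\int_{\mathscr A}P(D)e^{-n\gamma P(D)/N}d\sigma(D).$$
Integrating over $\gamma\ge5N$, we obtain
$$\frac{\rho_n}{4\psi}\le5N+\frac N{c_1n}\int_{\mathscr A}e^{-5nP(D)}d\sigma(D)\le5N+\frac{9Nc_0}{c_1(1-\beta)^2}.$$
This is impossible for $\psi=b_1\rho_n$ with $b_1$ small enough, which proves (3.1).

#### 5.2.2. Proof of (3.2)

Put $u=2\rho_n/\beta$. The error of the first kind is at most $\beta/2$ by Markov's inequality.

Let $d_\infty(G,K)\ge Au$ with $A\ge1$, and choose $\omega$ with $|h_G(\omega)-h_K(\omega)|\ge Au$. If $h_G(\omega)<h_K(\omega)$, the test always rejects. Otherwise acceptance requires
$$h_K(\omega)-u<\max_i\langle X_i,\omega\rangle\le h_K(\omega).$$
Put $t=P_G\{\langle x,\omega\rangle>h_K(\omega)\}$ and $t'=P_G\{\langle x,\omega\rangle>h_K(\omega)-u\}$. The first bound in (5.4), applied to $G$, gives $t'\le(1+1/A)^Nt$. The probability of acceptance is thus at most
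$$(1-t)^n-(1-t')^n\le n(t'-t)(1-t)^{n-1}\le(1+1/A)^N-1 .$$
This is at most $\beta/2$ for $A$ large enough. ∎

### 5.3. Proof of Theorem 3.2

Let $n\ge2N+2$. For an open half-space $C$, write $t=P(C)$. Let $C'\subset C$ be the parallel open half-space with $P(C')=\min(t,1/(2n))$, taking $C'=C$ if $t\le1/(2n)$. Define
$$d\mu=n^Ne^{-nt/4}d\nu,\qquad M(x)=\mu\{C:x\in C'\},\qquad Q=n\int P(C')\,d\mu=n\int M\,dP .$$

**Lemma 5.4.** *The following bounds hold.*

(a) $n\int M^2dP\le c_2Q$.

(b) $nw(1/n)/e\le v_n\le3Q\le3c_2nw(1/(2n))$. *In particular, $Q\le ec_2v_n$ and $v_n\le cv_{2n}$.*

(c) *The ratio $v_n/n$ is non-increasing and at most $c/\log n$.*

For convex bodies, the comparison of $v_n$ with $nw(1/n)$ and the doubling property of $w$ contained in (b) are due to Bárány and Larman (1988). Giannopoulos and Pafis (2026) study doubling for log-concave measures. The essential point for us is (a).

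*Proof.* (a) The function $M$ is bounded. Since $C'\subset C$, the Cauchy–Schwarz inequality and Lemma 5.2 give
$$\int M^2dP\le\int\Big(\int_CM\,dP\Big)d\mu\le\Big(c\int M^2dP\Big)^{1/2}\Big(\int n^{2N}e^{-nt/2}t^{N+1}d\nu\Big)^{1/2}.$$
Now use $n^Nt^{N+1}e^{-nt/4}\le c\min(t,1/(2n))$.

(b) For $k>N$, the complement of $\hat G_k$ is the union of the outer half-spaces of its facets. Together with the identity of Efron (1965), which follows from exchangeability, this gives
$$\frac{v_{k+1}}{k+1}=\mathbb E_0P(\hat G_k^c)\le\binom kN\int t(1-t)^{k-N}d\nu.\tag{5.6}$$
Take $k=n-1$. A point of the wet part at level $1/n$ is missed by $\hat G_{n-1}$ with probability at least $(1-1/n)^{n-1}\ge1/e$. This proves the first inequality. The second follows from $(1-t)^{n-1-N}\le e^{-nt/2}$ and $te^{-nt/4}\le3\min(t,1/(2n))$. For the third, (a) and the Cauchy–Schwarz inequality give
$$Q^2\le n^2P\{M>0\}\int M^2dP\le c_2Q\,nw(1/(2n)).$$

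(c) Monotonicity follows from the identity in (5.6). Since $\sum_{k\ge N}k^{-1}\binom kN(1-t)^{k-N}=t^{-N}/N$, Lemma 5.2 with $g=1$ gives
$$\sum_{k>N}k^{-1}\mathbb E_0P(\hat G_k^c)\le\frac1N\int t^{1-N}d\nu\le c .$$
Monotonicity then yields the bound. ∎

#### 5.3.1. The prior

Fix $\varepsilon>0$. Let $\Xi$ be a Poisson process of half-spaces with the finite intensity $\varepsilon\mu$, and put
$$G(\Xi)=G_0\setminus\bigcup_{C\in\Xi}C' .$$
This set is closed and convex. Let $X=(X_1,\dots,X_n)$ have law $\mathbb P_0$, independently of $\Xi$. Let $\mathscr B(X)$ be the set of half-spaces $C$ such that $C'$ contains no $X_i$.

Denote by $\tilde{\mathbb P}$ the joint law of $(X,\Xi)$ conditioned on $\Xi\subset\mathscr B(X)$. It has three properties.

- Given $\Xi$, the sample has law $\mathbb P_{G(\Xi)}$, and $G(\Xi)\in\mathscr G$ almost surely.
- Given $X$, the process $\Xi$ is Poisson with intensity $\varepsilon\mu$ restricted to $\mathscr B(X)$.
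- The sample has density $L=e^Z/\mathbb E_0e^Z$ with respect to $\mathbb P_0$, where $Z=\varepsilon\mu(\mathscr B(X))$.

For a weight $0\le\alpha(C)\le1$, put $Z_\alpha=\varepsilon\int_{\mathscr B(X)}\alpha\,d\mu$. Then
$$\mathbb E_0[Z_\alpha\mid X_1,\dots,X_i]=\varepsilon\int\alpha(C)(1-P(C'))^{n-i}\prod_{j\le i}(1-1_{C'}(X_j))\,d\mu(C).$$
The $i$th martingale difference therefore has the form $\int U_i\,dP-U_i(X_i)$, where $U_i$ depends on $X_1,\dots,X_{i-1}$ and $0\le U_i\le\varepsilon M$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, the exponential of twice this difference has conditional mean at most $\exp(2\int U_i^2dP)$. Lemma 5.4(a) and Jensen's inequality now give
$$\operatorname{Var}_0Z_\alpha\le c_2\varepsilon^2Q,\qquad\mathbb E_0L^2\le\mathbb E_0e^{2(Z-\mathbb E_0Z)}\le e^{2c_2\varepsilon^2Q}.\tag{5.7}$$

To measure the removed mass, put
$$S_1=n\sum_{C\in\Xi}P(C'),\qquad S_2=n\sum_{\{C_1,C_2\}\subset\Xi}P(C_1'\cap C_2'),$$
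where the second sum is over pairs of distinct points of $\Xi$. By Bonferroni's inequalities,
$$S_1-S_2\le n\,d_1(G(\Xi),G_0)\le S_1 .$$
Let $Y=Z_\alpha$ with $\alpha(C)=nP(C')$. The Poisson moment formulas and Lemma 5.4(a) give
$$\tilde{\mathbb E}[S_1\mid X]=Y\le\varepsilon Q,\qquad\widetilde{\operatorname{Var}}(S_1\mid X)\le\varepsilon Q,\qquad\tilde{\mathbb E}[S_2\mid X]\le c_2\varepsilon^2Q.\tag{5.8}$$

#### 5.3.2. Proof of (3.3)

Put $\delta=(1-\beta)/3$ and $\varepsilon=\eta/\sqrt Q$. By (5.7) we can choose $\eta=\eta(N,\beta)>0$ so that the law of $X$ under $\tilde{\mathbb P}$ is within $\delta$ of $\mathbb P_0$ in total variation.

Put $q=\varepsilon Q=\eta\sqrt Q$. Since $(1-P(C'))^n\ge1/2$, we have $\mathbb E_0Y\ge q/2$. From (5.7), (5.8) and the inequalities of Chebyshev and Markov,
$$\tilde{\mathbb P}\{Y<q/3\}\le\delta+\frac{36c_2\eta^2}{q^2},\qquad\tilde{\mathbb P}\{S_1<Y-q/12\}\le\frac{144}q,\qquad\tilde{\mathbb P}\{S_2>q/12\}\le\frac{12c_2\eta^2}q .$$
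Hence there is $Q_0=Q_0(N,\beta)$ such that, if $Q\ge Q_0$,
$$\tilde{\mathbb P}\{d_1(G(\Xi),G_0)<q/(6n)\}\le2\delta .$$

Let $\Lambda$ consist of the subsets of $G_0$ in $\Lambda_3(q/(6n))$. For $Q\ge Q_0$, every test satisfies
$$R(\Delta,\Lambda)\ge\mathbb P_0\{\Delta=1\}+\tilde{\mathbb P}\{\Delta=0\}-2\delta\ge1-3\delta=\beta .$$
By Lemma 5.4(b), $q/(6n)\ge\eta\psi_n/(6\sqrt3)$.

If $Q<Q_0$, then $v_n<3Q_0$. In that case remove from $G_0$ a single half-space of $P$-measure $(1-\beta)/n$, which is at least $(1-\beta)\psi_n/\sqrt{3Q_0}$. Against the resulting set $G$, every test has total error at least $P(G)^n\ge\beta$.

This proves the claim for $\Lambda_3$. For $G\subset G_0$ we have $S(G_0)-S(G)\ge\varphi_0d_1(G,G_0)$, which proves it for $\Lambda_2$.

#### 5.3.3. Proof of (3.4)

The next lemma compares different sample sizes. This device underlies the identity of Buchta (2005) and the bounds of Campi and Garatti (2018).

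**Lemma 5.5.** *Let $G\in\mathscr G$, $n\ge\max(16,2N+2)$, $1\le v\le n$ and $W=P_G(\hat G_n)$. Then*
$$\mathbb P_G\{V_n\le v,\ |W-1+V_n/n|>\zeta\sqrt v/n\}\le\beta/3 .$$

*Proof.* Let $\Omega_k$ be the set of $k$-tuples $x$ in convex position, and let $W(x)$ be the $P_G$-measure of their hull. For $N<k\le n$ and any measurable $\phi\ge0$,
$$\mathbb E_G[\phi(W);V_n=k]=\binom nk\int_{\Omega_k}\phi(W(x))W(x)^{n-k}dP_G^k(x).$$
Consequently, for every integer $m>N$,
$$\mathbb E_G\Big[\binom m{V_n}\binom n{V_n}^{-1}W^{m-n}\Big]=\sum_{N<k\le\min(m,n)}\mathbb P_G\{V_m=k\}\le1.\tag{5.9}$$

Let $1\le j\le n/2$ be an integer. We have
$$\binom{n+j}{V_n}\binom n{V_n}^{-1}\ge\Big(1-\frac{V_n}{n+j}\Big)^{-j},\qquad\binom{n-j}{V_n}\binom n{V_n}^{-1}\ge\Big(1-\frac{V_n}{n-j}\Big)_+^j .$$
Apply Markov's inequality to (5.9) with $m=n\pm j$, and put $r=\log(6/\beta)$. With probability at least $1-\beta/3$,
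$$e^{-r/j}\Big(1-\frac{V_n}{n-j}\Big)_+\le W\le e^{r/j}\Big(1-\frac{V_n}{n+j}\Big).$$
Since $W\le1$, these inequalities imply
$$|W-1+V_n/n|\le r/j+2jV_n/n^2 .$$
Choose $j=\lceil n/(4\sqrt v)\rceil$, which is at most $n/(2\sqrt v)$. On $\{V_n\le v\}$ the right-hand side is then at most $(4r+1)\sqrt v/n$. ∎

Put $u=\zeta\sqrt{\bar v}/n$. By Lemma 5.4(c) we can choose $n_0$ so that $\bar v/n+u\le1/2$ for $n\ge n_0$. Markov's inequality and Lemma 5.5 bound the error of the first kind by $2\beta/3$.

Let $G\in\Lambda_3(\psi)$ with $\psi=b_4\psi_n$. Choose $b_4$ so that $\psi>8u$ and $n\psi\ge6/\beta$. If $\lambda(G\setminus G_0)\ge\psi/2$, all observations lie in $G_0$ with probability at most $(1+\psi/2)^{-n}\le\beta/3$.

Otherwise $G'=G\cap G_0$ satisfies $\lambda(G')\le1-\psi/2$. We may assume $\lambda(G')>0$, since the test rejects almost surely if not. Given that all observations lie in $G_0$, the sample has law $\mathbb P_{G'}$. With $W=P_{G'}(\hat G_n)$, acceptance implies $V_n\le\bar v$ and
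$$W\ge\lambda(G')W\ge1-V_n/n-u\ge1/2 .$$
It follows that
$$W\ge\lambda(G')W+\psi/4>1-V_n/n+u .$$
By Lemma 5.5, acceptance has probability at most $\beta/3$. This proves (3.4) for $\Lambda_3$. The case of $\Lambda_2$ follows because $\Lambda_2(\psi)\subset\Lambda_3(\psi)$. ∎

### 5.4. Proof of Theorem 3.3

(i) By exchangeability of the blocks, $\mathbb P_G\{V>V^*\}\le1/k\le\beta/2$. Conditionally on $V^*$, apply Lemma 5.5 to the first block with $v=V^*$. The interval misses $\lambda(G)$ with probability at most $\beta/2+\beta/3$.

By Markov's inequality, $\max(V,V^*)\le kv_{n'}(G)/\beta$ with probability at least $1-\beta$. Put $u=\zeta\sqrt{V^*}/n'$. On this event, Lemma 5.4(c) applied to $G$ gives $V/n'+u\le1/2$ for $n\ge n_0$. Hence
$$\operatorname{length}(I_n)=\frac{2u\lambda(\hat G)}{(1-V/n')^2-u^2}\le8u\lambda(G).$$
The doubling bound and the monotonicity in Lemma 5.4 show that $v_{n'}(G)/n'$ is at most a constant, depending on $N$ and $k$, times $v_n(G)/n$. This proves (i).

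(ii) Take the given set as $G_0$ and rescale so that $\lambda(G_0)=1$. Let $b_6$ be the constant $b_3$ for the level $3/4$, and put $\psi=b_6\psi_n$. Consider the test that accepts exactly when $1\in I$ and $\operatorname{length}(I)<\psi$.

Against subsets of $G_0$ in $\Lambda_3(\psi)$, its error of the second kind is at most $\beta$. Its error of the first kind is at most $\beta+\mathbb P_0\{\operatorname{length}(I)\ge\psi\}$. By (3.3), the last probability is at least $3/4-2\beta\ge1/2$. ∎

### 5.5. Proof of Theorem 3.4

Let $\mathscr U$ be the neighbourhood in the statement. We may assume that $\tilde G\subset G_0$. We may also assume that $d_1(\tilde G,G_0)\le2v_n/n$, since otherwise $G_0$ is closer than $\tilde G$ to every member of $\mathscr U$.

Use the prior of Section 5.3.1 with a small constant $\varepsilon=\varepsilon(N)$. By (5.8) and Lemma 5.4(b), $\tilde{\mathbb E}\,d_1(G(\Xi),G_0)\le\varepsilon ec_2\le1/4$. Thus $P(G(\Xi))\ge1/2$ with probability at least $1/2$. Given such a $\Xi$, each $C'$ contains no observation with probability at least $(1-1/n)^n\ge1/4$. Hence $\tilde{\mathbb E}Y\ge\varepsilon Q/8$.

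Given $X$, a point $x\in G_0$ belongs to $G(\Xi)$ with probability $e^{-y(x)}$, where
$$y(x)=\varepsilon\mu\{C\in\mathscr B(X):x\in C'\}\le\varepsilon M(x),\qquad n\int y\,dP=Y .$$
Since $\min(e^{-y},1-e^{-y})\ge y-y^2$, Lemma 5.4(a) gives
$$n\,\tilde{\mathbb E}\,d_1(\tilde G,G(\Xi))\ge\varepsilon Q/8-c_2\varepsilon^2Q .$$

It remains to remove the contribution of sets outside $\mathscr U$. If $G(\Xi)\notin\mathscr U$, then $S_1>v_n$ and $n\,d_1(\tilde G,G(\Xi))\le3S_1$. Each term of $S_1$ is at most 1. So $S_1(S_1-1)$ is at most the sum of the products of ordered pairs of distinct terms, and this sum has mean at most $\varepsilon^2Q^2$. Since $v_n\ge3$ and $Q\le ec_2v_n$,
$$3\,\tilde{\mathbb E}[S_1;S_1>v_n]\le\frac{3\varepsilon^2Q^2}{v_n-1}\le c\,\varepsilon^2Q .$$
The maximal risk over $\mathscr U$ is therefore at least $(\varepsilon/8-c\varepsilon^2)Q/n$. Choosing $\varepsilon$ small and using $Q\ge v_n/3$ completes the proof. ∎
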